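# Distributionally-Robust Regression on Locally Differentially-Private Data Is Dominated by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider multi-output linear regression on features that are privatized by additive noise. A proposed remedy for the noise is to minimize the worst-case risk over a Wasserstein ball around the privatized data. We ask whether this ever gives a better model for the clean data than ignoring the noise. The robust problem, previously handled by semi-definite programming or Frank–Wolfe iterations, is first reduced to a symmetric eigenvalue problem and one monotone scalar equation. The solution shows that, for large datasets, the answer is no. For every non-degenerate data distribution, dimension, noise level, and radius, robustness raises the clean risk by at least half as much as it raises the training risk. The constant one half is optimal. Above an explicit sample size, least squares wins against all radii simultaneously, so tuning the radius cannot help. Finally, the phenomenon characterizes the Euclidean transport cost. For any other norm on the features, there are distributions on which robustness removes almost all the excess risk of least squares.

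## 1 Introduction

Local differential privacy lets individuals share records with an analyst whom they do not trust [1], [2]. Its simplest implementation adds Laplace or Gaussian noise to each feature. A model trained on such records is biased when it is later applied to clean inputs.

Farokhi [3] proposed to treat this noise as a distribution shift. The clean distribution lies in a Wasserstein ball around the privatized one, so the worst-case risk over the ball bounds the clean risk. For linear regression with Gaussian data and a large dataset, [3] derives the resulting regularizer and a semi-definite program for training. Later work builds the noise channel into the ambiguity set [4], [5]. A bound on the risk, however, does not tell us whether the robust model is better than the one it replaces.

For a scalar output, known facts settle this question. Robust least squares is then a form of ridge regression [6], [7], and noisy features already act as a ridge penalty [8], [9]. Robustness therefore shrinks coefficients that are already too small. With several outputs, this reasoning fails. We show that the robust coefficients can even be larger in Frobenius norm than the least-squares ones.

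The multi-output problem is also the update step of the Wasserstein Kalman filter, where it is solved by a Frank–Wolfe method with a sublinear rate [10]. A variant with separate balls for signal and noise admits a linearly convergent method [11], and relaxations by matrix norms are studied in [12]. Regression estimators have been compared under worst-case Wasserstein perturbations in [13], [14]. To our knowledge, neither an explicit solution nor a comparison valid for each individual distribution has been given.

In this paper, we provide both. Theorem 1 solves the robust problem for any nominal distribution with a non-singular covariance. Theorem 2, the main result, shows that on privatized data this solution always has a larger clean risk than least squares. Theorem 3 extends the comparison to finite datasets, uniformly in the radius. Theorems 4 and 5 show that the constant in Theorem 2 cannot be improved and that the Euclidean cost cannot be replaced.

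The splitting into positive and negative eigenspaces behind Theorem 1 is known from quadratic Bayesian persuasion [15] and backward martingale transport [16, Theorem 4.5]. The resulting formula is an indefinite analogue of total least squares [17]. What we add there is the saddle point of the Wasserstein problem.

## 2 Overview of the Wasserstein Distance and Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For distributions on $\mathbb R^p$ with finite second moments,
$$\mathfrak W_2(\mathbb P_1,\mathbb P_2)^2:=\min\ \mathbb E\{\|z_1-z_2\|^2\},$$
where the minimum is over all couplings of $z_1\sim\mathbb P_1$ and $z_2\sim\mathbb P_2$. A record $z=(x,y)$ consists of features $x\in\mathbb R^{p_x}$ and labels $y\in\mathbb R^{p_y}$, and $p=p_x+p_y$. The blocks of a $p\times p$ matrix carry the subscripts $xx,xy,yx,yy$.

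## 3 Distributionally-Robust Regression with Private Data

### 3.1 Expected Risk and Local Differential Privacy

The clean records follow a distribution $\mathbb P$ with mean $\mu$ and covariance $\Sigma$. They need not be Gaussian or obey a linear model.

**Assumption 1.** $\Sigma\succ0$ and $\Sigma_{yx}\neq0$.

The second condition says that there is something to learn. We use models $x\mapsto Ax+B$ and the loss $\|Ax+B-y\|^2$. With the best intercept $B=\mu_y-A\mu_x$, the clean risk is
$$R_{\mathbb P}(A)=\operatorname{trace}(S_\star)+\|(A_\star-A)\Sigma_{xx}^{1/2}\|_F^2,\tag{1}$$
where $A_\star:=\Sigma_{yx}\Sigma_{xx}^{-1}$ and $S_\star:=\Sigma_{yy}-A_\star\Sigma_{xy}\succ0$. The second term is the excess risk, denoted by $\mathcal E(A)$.

As in [3], the analyst observes $(x+w,y)$, whose distribution is denoted by $\mathbb D$.

**Assumption 2.** The noise $w$ is independent of $(x,y)$, with zero mean and covariance $\sigma^2I$, where $\sigma>0$.

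This covers the Laplace and Gaussian mechanisms at every privacy budget. The distribution $\mathbb D$ has mean $\mu$ and covariance
$$V=\Sigma+\sigma^2\operatorname{diag}(I,0).\tag{2}$$
The training risk is $R_{\mathbb D}(A)=R_{\mathbb P}(A)+\sigma^2\|A\|_F^2$. An analyst who ignores the noise minimizes it and obtains $A_{\rm ls}:=V_{yx}V_{xx}^{-1}$. For every $A$,
$$R_{\mathbb D}(A)-R_{\mathbb D}(A_{\rm ls})=\|(A-A_{\rm ls})V_{xx}^{1/2}\|_F^2.\tag{3}$$

### 3.2 Solution of the Distributionally-Robust Problem

The robust analyst solves
$$J(\rho):=\min_{A,B}\ \sup_{\mathbb G:\,\mathfrak W_2(\mathbb G,\mathbb D)\le\rho}\mathbb E^{\mathbb G}\{\|Ax+B-y\|^2\}.\tag{4}$$
The radius proposed in [3] for large datasets is $\rho=\sigma\sqrt p$. We allow any $\rho>0$. This subsection does not use (2), so here $\mathbb D$ may be any distribution with mean $\mu$ and covariance $V\succ0$.

Let $X$ consist of the first $p_x$ rows of $V^{1/2}$ and $Y$ of the remaining rows. For $t>0$, define
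$$H_t:=Y^\top Y-tX^\top X=V^{1/2}\operatorname{diag}(-tI,I)V^{1/2}.$$
By Sylvester's law of inertia, $H_t$ has $p_y$ positive and $p_x$ negative eigenvalues. Let $\Pi_t$ be the orthogonal projection onto its positive eigenspace, and let the columns of $U_t$ be an orthonormal basis of its negative eigenspace. Our candidate for the coefficients is
$$\Gamma_t:=YU_t(XU_t)^{-1}.$$
Given $A$ and $t$, we also write
$$T_1:=I-AA^\top/t,\qquad S:=(Y-AX)(Y-AX)^\top.$$
Thus $S$ is the covariance of the residual $y-Ax$ under $\mathbb D$.

**Proposition 1.** *The matrix $XU_t$ is invertible. With $\Pi=\Pi_t$, the matrix $A=\Gamma_t$ satisfies*
$$\|A\|^2<t,\qquad (Y-AX)(I-\Pi)=0,\qquad A^\top Y\Pi=tX\Pi,\tag{5}$$
$$Y-AX=T_1Y\Pi,\tag{6}$$
$$V_{yx}-AV_{xx}=t^{-1}ST_1^{-1}A.\tag{7}$$
*Conversely, any $A$ that satisfies $\|A\|^2<t$ and (7) equals $\Gamma_t$.*

*Proof:* Write $U=U_t$. Since $U^\top H_tU\prec0$, we have $\|YUv\|^2<t\|XUv\|^2$ for all $v\ne0$. This gives the invertibility and the first two claims in (5). The third follows from
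$$0=U^\top H_t\Pi=(XU)^\top(A^\top Y\Pi-tX\Pi).$$
Hence $Y-AX=(Y-AX)\Pi=T_1Y\Pi$, which is (6). Therefore $S=T_1Y\Pi Y^\top T_1$ and $(Y-AX)X^\top=t^{-1}T_1Y\Pi Y^\top A$. This proves (7).

For the converse, let $M=Y-AX$, which has full row rank. Equation (7) reads $MX^\top=t^{-1}ST_1^{-1}A$. It follows that $MY^\top=S+MX^\top A^\top=ST_1^{-1}$, and so $MH_t=ST_1^{-1}M$. The kernel of $M$ is thus an invariant subspace of $H_t$ of dimension $p_x$. Each non-zero $u$ in it has $Xu\neq0$ and $u^\top H_tu=\|AXu\|^2-t\|Xu\|^2<0$. The kernel is therefore the negative eigenspace, and $YU=AXU$. ∎

The parameter $t$ is linked to the radius through
$$\varphi(t):=\|X\Pi_t\|_F^2+t^{-2}\|Y\Pi_t\|_F^2.$$

**Theorem 1.** *The function $\varphi$ is a continuous decreasing bijection of $(0,\infty)$. Let $t$ solve $\varphi(t)=\rho^2$. The unique solution of (4) is $A_\rho:=\Gamma_t$ with $B=\mu_y-A_\rho\mu_x$, and*
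$$J(\rho)=(1+1/t)^2\|Y\Pi_t\|_F^2.$$
*A worst-case distribution is that of*
$$x'=x-X\Pi_tu,\qquad y'=y+t^{-1}Y\Pi_tu,\tag{8}$$
*where $z=(x,y)\sim\mathbb D$ and $u=V^{-1/2}(z-\mu)$.*

*Proof:* Let $a(t)=\|Y\Pi_t\|_F^2$ and $b(t)=\|X\Pi_t\|_F^2$. Both are continuous because $H_t$ is never singular. The projection $\Pi_t$ maximizes $\operatorname{trace}(H_t\Pi)$ over orthogonal projections $\Pi$. Comparing the maximizers at $t<t'$ gives
$$t\,(b(t)-b(t'))\le a(t)-a(t')\le t'\,(b(t)-b(t')).$$
Thus $a$ and $b$ are non-increasing. Also $0\le tb(t)<a(t)\le\|Y\|_F^2$. So $\varphi$ decreases strictly from $\infty$ to $0$.

By translation, assume that $\mu=0$. Write $A=\Gamma_t$ and $\Pi=\Pi_t$, and let $\mathbb G^*$ be the distribution of $z'=(x',y')$. Since $u$ has identity covariance, $\mathbb E\{\|z'-z\|^2\}=\varphi(t)$. Hence $\mathbb G^*$ is feasible. By (5),
$$x'=X(I-\Pi)u,\qquad r:=y'-Ax'=(1+1/t)Y\Pi u.$$
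These vectors are centered and uncorrelated, and the covariance $(XU_t)(XU_t)^\top$ of $x'$ is non-singular. Therefore $(A,0)$ is the unique minimizer of the risk under $\mathbb G^*$.

Next, fix $z$ and consider the function
$$\zeta=(\zeta_x,\zeta_y)\mapsto\|\zeta_y-A\zeta_x\|^2-(1+t)\|\zeta-z\|^2.$$
It is concave because $1+\|A\|^2<1+t$. Half of its gradient at $z'$ is
$$\big(-A^\top r+(1+t)X\Pi u,\ \ r-(1+1/t)Y\Pi u\big),$$
which vanishes by (5). So $z'$ is a maximizer. Integrating against an optimal coupling of any $\mathbb G$ with $\mathbb D$ gives
$$\mathbb E^{\mathbb G}\{\|y-Ax\|^2\}\le\mathbb E\{\|r\|^2\}+(1+t)\big(\mathfrak W_2(\mathbb G,\mathbb D)^2-\varphi(t)\big).\tag{9}$$
The worst-case risk of $(A,0)$ is thus $\mathbb E\{\|r\|^2\}$. Every other model has a strictly larger risk under $\mathbb G^*$. ∎

By (8), the adversary erases a $p_y$-dimensional component of the whitened record from the features and amplifies it in the labels. If $\mathbb D$ is Gaussian, so is $\mathbb G^*$, with the same mean. Theorem 1 therefore also solves the problems in [3] and [10], whose ambiguity sets contain only Gaussian distributions.

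**Remark 1 (Computation).** Let $\tau^2:=\operatorname{trace}(V_{yy})$. By (6), $\|Y-AX\|_F\le\|Y\Pi\|_F\le\tau$, so $\|AX\|\le2\tau$. By (5), $\|Y\Pi\|_F^2\le\rho^2t^2\le(1+\|A\|^2)\|Y\Pi\|_F^2$. Hence
$$\sqrt{J(0)}\le\rho t\le K:=\tau\sqrt{1+4\tau^2/\lambda_{\min}(V_{xx})}.\tag{10}$$
Inequality (9) holds for every value $t'$ of the parameter. It bounds the worst-case risk of $\Gamma_{t'}$ by $(1+t')(\rho^2+h(t'))$, where $h(t')$ is the sum of the positive eigenvalues of $Y^\top Y/t'-X^\top X$. This bound equals $J(\rho)$ at $t'=t$, and $h$ is non-increasing. So any $t'\in[t,(1+\eta)t]$ gives a worst-case risk of at most $(1+\eta)J(\rho)$. For $\eta\le1/2$, bisection on $\log t$ finds such a $t'$ with
$$\mathcal O\Big(\log(1/\eta)+\log\log\big(3K/\sqrt{J(0)}\big)\Big)$$
eigendecompositions of size $p$, whatever the radius. In comparison, the iteration bound in [10, Theorem 3.3] is inversely proportional to the tolerance.

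### 3.3 Comparison with Least Squares

We now use the structure (2) of the privatized data.

**Theorem 2.** *Under Assumptions 1 and 2, the following statements hold for every $\rho>0$.*

*1) The robust model has a larger clean risk than least squares:*
$$R_{\mathbb P}(A_\rho)-R_{\mathbb P}(A_{\rm ls})\ \ge\ \tfrac12\big[R_{\mathbb D}(A_\rho)-R_{\mathbb D}(A_{\rm ls})\big]\ >\ 0.\tag{11}$$

*2) Its clean risk is at least that of least squares trained under the larger noise variance*
$$\sigma_\rho^2:=\sigma^2+\lambda_{\min}(S_\star)\rho/K.$$

*Proof:* Write $A=A_\rho=\Gamma_t$. The covariance of the residual on clean data is
$$S_{\mathbb P}:=S_\star+(A_\star-A)\Sigma_{xx}(A_\star-A)^\top.$$
By (2), $S=S_{\mathbb P}+\sigma^2AA^\top$. Substituting (2) in (7) gives
$$(A_\star-A)\Sigma_{xx}=(\sigma^2T_1+S/t)\,T_1^{-1}A=(\sigma^2I+S_{\mathbb P}/t)\,T_1^{-1}A.$$
In the last step, the term $AA^\top$ created by the noise cancels the one created by the transport cost. With $T_2:=(I+S_{\mathbb P}/(\sigma^2t))^{-1}$, equation (7) is therefore equivalent to
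$$\sigma^2A=T_1T_2(A_\star-A)\Sigma_{xx}.\tag{12}$$
Both $T_1$ and $T_2$ are symmetric with eigenvalues in $(0,1]$. They need not commute.

Let $v_j$ be orthonormal eigenvectors of $\Sigma_{xx}$ with eigenvalues $c_j$, and define
$$\alpha_j=\frac{c_j}{c_j+\sigma^2},\qquad e_j=(A_\star-A)v_j,\qquad e_j^0=(A_\star-A_{\rm ls})v_j=(1-\alpha_j)A_\star v_j.$$
By (12), $A_\star v_j=e_j+(c_j/\sigma^2)T_1T_2e_j$. Hence the error of least squares is a contraction of the error of the robust model:
$$e_j^0=(1-\alpha_j)e_j+\alpha_jT_1T_2e_j.\tag{13}$$
By (1) and (3),
$$R_{\mathbb P}(A)-R_{\mathbb P}(A_{\rm ls})=\sum_jc_j\big(\|e_j\|^2-\|e_j^0\|^2\big),\qquad R_{\mathbb D}(A)-R_{\mathbb D}(A_{\rm ls})=\sum_j(c_j+\sigma^2)\|e_j-e_j^0\|^2.\tag{14}$$
Using (13) and the convexity of the squared norm, we get
$$R_{\mathbb P}(A)-R_{\mathbb P}(A_{\rm ls})\ge\sum_jc_j\alpha_j\big(\|e_j\|^2-\|T_1T_2e_j\|^2\big),\tag{15}$$
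$$R_{\mathbb D}(A)-R_{\mathbb D}(A_{\rm ls})=\sum_jc_j\alpha_j\|e_j-T_1T_2e_j\|^2.\tag{16}$$

We compare these sums by the standard argument for composing averaged operators [18]. If $0\preceq T\preceq I$, then $I-T^2\succeq(I-T)^2$. Applying this twice gives, for every $e$,
$$\|e\|^2-\|T_1T_2e\|^2\ge\|e-T_2e\|^2+\|T_2e-T_1T_2e\|^2\ge\tfrac12\|e-T_1T_2e\|^2.$$
This proves the first inequality in (11). If $A=A_{\rm ls}$, then (7) and $S\succ0$ force $A_{\rm ls}=0$, contrary to Assumption 1. This proves the second.

For statement 2, the bounds $S_{\mathbb P}\succeq S_\star$ and (10) give $\|T_2\|\le\sigma^2/\sigma_\rho^2$. Hence $\|A_\star v_j\|\le(1+c_j/\sigma_\rho^2)\|e_j\|$, that is,
$$\|e_j\|\ge\frac{\sigma_\rho^2}{c_j+\sigma_\rho^2}\|A_\star v_j\|.$$
The right side is the value of $\|e_j^0\|$ under noise variance $\sigma_\rho^2$. The claim follows from (1). ∎

Least squares also has the better certificate, since $R_{\mathbb P}(A_{\rm ls})\le R_{\mathbb D}(A_{\rm ls})\le J(\rho)$.

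**Remark 2 (Small Noise).** Fix $\mathbb P$, take the radius $\rho=\sigma\sqrt p$ of [3], and let $\sigma\to0$. The excess risk of least squares is of order $\sigma^4$. Since $K$ stays bounded, statement 2 shows that the excess risk of the robust model is at least of order $\sigma^2$. The ratio of the two is unbounded.

**Remark 3 (Labels).** If the labels are also privatized by independent zero-mean noise of finite variance, we absorb that noise in $y$. This changes $R_{\mathbb P}$ by a constant, so (11) still holds. Rescaling $y$ shows that (11) also holds when the transport cost gives different positive weights to features and labels.

**Remark 4 (Norm Regularizers).** Suppose that $A$ minimizes $R_{\mathbb D}+\Omega$, where $\Omega$ is finite, convex, and invariant under $A\mapsto AO$ for orthogonal $O$. Then $(A_\star-A)\Sigma_{xx}=\sigma^2A+G/2$ for a subgradient $G$ of $\Omega$ at $A$. The subgradient inequality with $O=I-2v_jv_j^\top$ gives $(Gv_j)^\top Av_j\ge0$. Hence $c_j\|e_j\|\ge\sigma^2\|Av_j\|$, which implies that $\|e_j\|\ge\|e_j^0\|$. So the Lipschitz regularizer of [3], with the Euclidean norm, the squared loss, and a free intercept, cannot improve on least squares either.

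## 4 Regression with Finite Datasets

Let $\widehat\mu_n$ and $\widehat V_n$ be the sample mean and the unbiased sample covariance of $n$ independent privatized records. Center the ball in (4) at the empirical distribution or, as in [3], at the Gaussian distribution with these moments. Denote the robust and least-squares coefficients by $\widehat A_\rho$ and $\widehat A_{\rm ls}$. Both models use the intercept $\widehat\mu_{n,y}-A\widehat\mu_{n,x}$.

The gap in (11) is quadratic in $A_\rho-A_{\rm ls}$, so sampling error could overturn it at small radii. We need a gap that is linear. Define
$$\theta:=\frac{\lambda_{\min}(S_\star)}{\|\Sigma_{yy}\|},\qquad g:=\sigma^2\|A_{\rm ls}V_{xx}^{-1/2}\|_F,\qquad\kappa:=\frac{\theta g}{\tau}.$$
Since $S_\star\preceq\Sigma_{yy}$ and $g\le\|A_{\rm ls}V_{xx}^{1/2}\|_F\le\tau$, both $\theta$ and $\kappa$ lie in $(0,1]$.

**Proposition 2.** *For every $\rho>0$,*
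$$R_{\mathbb P}(A_\rho)-R_{\mathbb P}(A_{\rm ls})\ge\tfrac14\theta g\,\|(A_\rho-A_{\rm ls})V_{xx}^{1/2}\|_F.$$

*Proof:* We keep the notation of the previous proof. Let $\omega=\min\{1,\|\Sigma_{yy}\|/(\sigma^2t)\}$. By (6), $\|S_{\mathbb P}+\sigma^2AA^\top\|=\|S\|\le\|\Sigma_{yy}\|$. Hence $\|I-T_1\|\le\omega$ and $\|I-T_2\|\le\omega$. Together with $S_{\mathbb P}\succeq S_\star$, this gives
$$\|I-T_1T_2\|\le2\omega,\qquad\|T_1T_2\|\le\frac1{1+\theta\omega}\le1-\frac{\theta\omega}2.$$
Let $L^2=\sum_jc_j\alpha_j\|e_j\|^2$. By (15), the gap in clean risk is at least $\theta\omega L^2/2$. By (3) and (16), $\|(A-A_{\rm ls})V_{xx}^{1/2}\|_F\le2\omega L$. Finally, $\|e_j\|\ge\|e_j^0\|$ and $c_je_j^0=\sigma^2A_{\rm ls}v_j$ give $L\ge g$. These three bounds prove the claim. ∎

**Theorem 3.** *Let $\eta=\kappa/12$. Suppose that, for some $c>0$,*
$$V\preceq c\widehat V_n\preceq(1+\eta)V,\qquad\|V^{-1/2}(\widehat\mu_n-\mu)\|^2\le\eta.\tag{17}$$
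*Then, for all $\rho>0$, the fitted robust model has a strictly larger risk under $\mathbb P$ than the fitted least-squares model. Almost surely, (17) holds for all sufficiently large $n$. For Gaussian data and Gaussian noise, it holds with probability at least $1-\gamma$ if*
$$n\ge1+2500\,\kappa^{-2}\big(\sqrt p+\sqrt{2\log(3/\gamma)}\big)^2.$$

*Proof:* Multiplying the covariance by a constant changes neither $\Gamma_t$ nor the least-squares coefficients. We may therefore work with $\widehat V=c\widehat V_n$. Let $Z=\widehat V-V$, so that $0\preceq Z\preceq\eta V\preceq\eta\widehat V$. Then $\widehat V$ has the form (2) with $\Sigma'=\Sigma+Z$ in place of $\Sigma$. Let $\theta'$ and $g'$ be the corresponding constants.

Schur complements are monotone, so $\theta'\ge\theta/(1+\eta)$. To bound $g'$, note that
$$(\widehat A_{\rm ls}-A_{\rm ls})\widehat V_{xx}^{1/2}=\big([-A_{\rm ls}\ \ I]\,Z^{1/2}\big)\big(Z^{1/2}[I\ \ 0]^\top\widehat V_{xx}^{-1/2}\big).$$
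The first factor has Frobenius norm at most $\sqrt{\eta R_{\mathbb D}(A_{\rm ls})}\le\sqrt\eta\,\tau$. The second has spectral norm at most $\sqrt\eta$. Since $\sigma^2I\preceq\widehat V_{xx}\preceq(1+\eta)V_{xx}$, the triangle inequality gives $g'\ge g/\sqrt{1+\eta}-\eta\tau$. As $\eta=\kappa/12\le1/12$, we obtain
$$\theta'g'\ge\frac{\tau}{1+\eta}\Big(\frac{\kappa}{\sqrt{1+\eta}}-\eta\Big)\ge0.8\,\kappa\tau.$$
In particular, $\Sigma'$ satisfies Assumption 1.

Let $M=[\widehat A_\rho\ \ {-I}]$, $M_0=[\widehat A_{\rm ls}\ \ {-I}]$, and $d=\|(M-M_0)\widehat V^{1/2}\|_F$. Theorem 2 and Proposition 2, applied to $\Sigma'$, give $d>0$ and
$$\operatorname{trace}(M\Sigma'M^\top)-\operatorname{trace}(M_0\Sigma'M_0^\top)\ge0.2\,\kappa\tau d.$$
The true risks, including the fitted intercepts, are obtained by replacing $\Sigma'$ with $\Sigma'-W$, where $W=Z-(\widehat\mu_n-\mu)(\widehat\mu_n-\mu)^\top$. By (17), $-\eta\widehat V\preceq W\preceq\eta\widehat V$. By the optimality of least squares and (6),
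$$\|M_0\widehat V^{1/2}\|_F\le\|M\widehat V^{1/2}\|_F\le\sqrt{1+\eta}\,\tau.$$
The replacement thus changes the gap by at most
$$\big|\operatorname{trace}\big((M-M_0)W(M+M_0)^\top\big)\big|\le2\eta\sqrt{1+\eta}\,\tau d\le0.18\,\kappa\tau d,$$
and the gap stays positive.

The almost-sure claim follows from the strong law of large numbers. In the Gaussian case, $(n-1)V^{-1/2}\widehat V_nV^{-1/2}$ is distributed as the Gram matrix of an $(n-1)\times p$ standard Gaussian matrix. By [19, Theorem II.13], the singular values of the latter are within $\sqrt p+u$ of $\sqrt{n-1}$ with probability at least $1-2e^{-u^2/2}$. By Gaussian concentration, $\sqrt n\|V^{-1/2}(\widehat\mu_n-\mu)\|\le\sqrt p+u$ with probability at least $1-e^{-u^2/2}$.

Take $u=\sqrt{2\log(3/\gamma)}$ and $s=(\sqrt p+u)/\sqrt{n-1}\le\kappa/50$. Then (17) holds with $c=(1-s)^{-2}$, because $4s/(1-s)^2\le\eta$ and $s^2\le\eta$. ∎

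The event (17) does not involve the radius. The theorem therefore covers radii chosen by cross-validation, or even with knowledge of $\mathbb P$.

**Remark 5 (Small Datasets).** With fewer than order $p/\kappa^2$ records, robustness can help by reducing variance. Take Gaussian data and noise, $p_y=1$, $\Sigma_{xx}=\sigma^2I$, and $n>p_x+2$. Then $R_{\mathbb P}(A_{\rm ls})=\tau^2-6g^2$ and $R_{\mathbb D}(A_{\rm ls})=\tau^2-4g^2\ge\theta\tau^2$. By the inverse-Wishart mean, the expected clean risk of fitted least squares is at least
$$R_{\mathbb P}(A_{\rm ls})+R_{\mathbb D}(A_{\rm ls})\Big(\frac{p_x}{2(n-p_x-2)}+\frac1n\Big).$$
As $\rho\to\infty$, (5) and (10) show that the robust model tends to the constant $\widehat\mu_{n,y}$. Its expected risk is $\tau^2(1+1/n)$, which is smaller whenever $n<\theta^3p_x/(14\kappa^2)$. Our results are thus compatible with the gains reported in [3], which were obtained with 50 training records.

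## 5 Extremal Examples

### 5.1 The Constant One Half

**Theorem 4.** *The factor $1/2$ in (11) cannot be replaced by a larger constant, even for Gaussian data with $p_x=p_y=2$.*

*Proof:* Take $\sigma=t=1$. Fix $a\in(0,1)$, $c>0$, a unit vector $f\in\mathbb R^2$, and a symmetric matrix $0\prec Q\prec I$. Let $T=\operatorname{diag}(1-a^2,1)$. For small $s>0$, let $A$ have the columns $(a,0)^\top$ and $sc\,TQf$. Then $\|A\|<1$ and $T_1=T+\mathcal O(s^2)$. Set
$$\Sigma_{xx}=\operatorname{diag}(s^{-3},c),\qquad A_\star=A+Q^{-1}T_1^{-1}A\Sigma_{xx}^{-1},$$
$$S_\star=Q^{-1}-I-(A_\star-A)\Sigma_{xx}(A_\star-A)^\top.$$
The columns of $A_\star-A$ are $e_1=\mathcal O(s^3)$ and $e_2=sf+\mathcal O(s^3)$. Thus $S_\star\succ0$ for small $s$, and these matrices define a Gaussian distribution that satisfies Assumption 1. By construction, $T_2=Q$ and (12) holds. Proposition 1 then shows that $A=A_\rho$ for $\rho^2=\varphi(1)$.

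In both sums in (14), the first term is $\mathcal O(s^3)$ and the second is of order $s^2$. Letting $s\to0$ and then $c\to\infty$, and using (13), we get
$$\frac{R_{\mathbb P}(A_\rho)-R_{\mathbb P}(A_{\rm ls})}{R_{\mathbb D}(A_\rho)-R_{\mathbb D}(A_{\rm ls})}\longrightarrow\frac{1-\|TQf\|^2}{\|f-TQf\|^2}.$$
For $\beta\in(0,\pi/2)$, take $f=(\sin2\beta,\cos2\beta)^\top$. Let $a\to1$, and let $Q$ tend to the projection onto $(\sin\beta,\cos\beta)^\top$. Then $TQf\to(0,\cos^2\beta)^\top$, and the ratio tends to
$$\frac{1+\cos^2\beta}{1+3\cos^2\beta}.$$
This tends to $1/2$ as $\beta\to0$. ∎

Since $R_{\mathbb D}(A)-R_{\mathbb P}(A)=\sigma^2\|A\|_F^2$, a ratio below one means that $\|A_\rho\|_F>\|A_{\rm ls}\|_F$. With several outputs, robustness can therefore enlarge the coefficients. Theorem 2 says that this recovers at most half of the increase in training risk.

### 5.2 Non-Euclidean Transport Costs

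The general framework of [3] allows any norm in the Wasserstein distance. Let $p_y=1$ and $p_x\ge2$. Replace the transport cost with $\nu(x-x')^2+(y-y')^2$, where $\nu$ is a norm, and continue to denote the solution of (4) by $A_\rho$.

**Theorem 5.** *Fix $\sigma,\rho>0$. If $\nu$ is a multiple of the Euclidean norm, then $\mathcal E(A_\rho)>\mathcal E(A_{\rm ls})$ for every $\mathbb P$ satisfying Assumption 1. Otherwise,*
$$\inf_{\mathbb P}\ \frac{\mathcal E(A_\rho)}{\mathcal E(A_{\rm ls})}=0,$$
*where the infimum is over Gaussian distributions satisfying Assumption 1.*

*Proof:* The first claim follows from Theorem 2 and Remark 3. For the second, let $\nu_*$ be the dual norm and $\Omega(A)=(1+\nu_*(A)^2)^{1/2}$. As in [7], the square root of the worst-case risk, with the best intercept, is
$$\sqrt{R_{\mathbb D}(A)}+\rho\,\Omega(A).\tag{18}$$
Indeed, Minkowski's inequality gives the upper bound. It is attained by moving each record, in proportion to its residual, along a unit direction on which $(A,-1)$ attains its dual norm. The function (18) is strictly convex, because $R_{\mathbb D}$ is a strictly convex quadratic with a positive minimum.

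There is a row vector $a\neq0$ at which $\nu_*$ is differentiable and its gradient is not parallel to $a$. Otherwise, by homogeneity, the locally Lipschitz function $\nu_*/\|\cdot\|$ would have zero gradient almost everywhere on the connected set $\mathbb R^{p_x}\setminus\{0\}$. It would then be constant, which is excluded.

Fix $r>\sigma\|a\|$ and let $k=\sigma^2a+\rho r\nabla\Omega(a)$. The rows $a$ and $k$ are linearly independent, so some column $h$ has $ah=1$ and $kh=0$. For small $s>0$, define a Gaussian distribution by
$$\Sigma_{xx}^{-1}=s(hh^\top+sI),\qquad A_\star=a+k\Sigma_{xx}^{-1},\qquad S_\star=r^2-\sigma^2\|a\|^2-s^2\|k\|^2>0.$$
Then $\mathcal E(a)=s^2\|k\|^2$ and $R_{\mathbb D}(a)=r^2$. The gradient of (18) at $a$ is $(\sigma^2a-k)/r+\rho\nabla\Omega(a)=0$. Hence $A_\rho=a$.

On the other hand, $A_{\rm ls}=A_\star(I+\sigma^2\Sigma_{xx}^{-1})^{-1}\to a$ as $s\to0$, and
$$\mathcal E(A_{\rm ls})=\sigma^4A_{\rm ls}\Sigma_{xx}^{-1}A_{\rm ls}^\top\ge\sigma^4s(A_{\rm ls}h)^2.$$
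The ratio of the excess risks is therefore $\mathcal O(s)$. ∎

In both constructions of this section, the spread of the features is large compared with the noise. They therefore correspond to large privacy budgets.

## 6 Conclusions

We solved Wasserstein-robust multi-output least squares through an eigenvalue problem. On large datasets privatized by isotropic additive noise, its solution has a larger clean risk than ordinary least squares at every radius. The comparison has a sharp constant and singles out the Euclidean cost. The bias caused by privacy noise is better removed by the classical correction $V_{yx}(V_{xx}-\sigma^2I)^{-1}=A_\star$ [8]. Our results concern affine models, the squared loss, and the Wasserstein distance of order two. Other orders, losses, and nonlinear models are not covered.
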